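# Provably Small Aggregates of Feature Attributions under Multiple Quality Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex combinations of feature attribution methods explain a prediction better than their members do on average, but every member has to be computed. We ask how many methods must be kept in order to lose at most a fraction $\eta$ of this gain on each of $q$ quality metrics at once. Classical sparsification gives $q\lceil 1/\eta\rceil$. We prove that the worst-case answer is $q+\Theta(1/\eta)$, regardless of the number of available methods and the dimension. Each metric thus adds a single method, even though it brings its own quadratic form. For two metrics, such as faithfulness and robustness, the answer is exactly $\lceil 1/\eta\rceil+1$.

## 1. Introduction

Feature attribution methods often disagree, and Decker et al. (2024) showed how to profit from this. They combine $k$ methods with convex weights and optimize the weights for one or several quadratic quality metrics. On every such metric, the aggregate improves on the weighted average score of its members by an explicit nonnegative gain.

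The drawback is that all $k$ methods must be run. Their ablation study suggests that this is wasteful: for a single metric, three methods perform almost as well as seven. Random subsampling explains why a few methods can serve one metric. It does not settle the case of several metrics, where the methods that help one criterion may harm another. So how small can an aggregate be if it must retain its gain on *every* metric?

We contribute the following results.

- With $n$ methods and $q$ metrics, the worst-case fraction of the gain that is lost has order $1/(n-q+1)$ for all $n\ge q$. It is unbounded for $n<q$.
- For two metrics, this fraction is exactly $1/(n-1)$.
- For all $q\le n$, it is at most $(\sqrt n-\sqrt{q-1})^{-2}$, which is asymptotically exact when $q=o(n)$.

The results apply equally to any convex ensemble evaluated by squared loss on $q$ tasks.

## 2. Problem Setup

Let $\phi^1,\dots,\phi^k$ be attributions in $[0,1]^d$. Let $\Omega\subset\mathbb R^k$ be the probability simplex, with vertices $e_1,\dots,e_k$, and write $\phi^w=\sum_i w_i\phi^i$. We consider $q$ metrics of the form

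$$\mathcal Q_j(w)=w^TG_jw,\qquad G_j\succeq0,$$

where smaller values are better. No relation between the matrices $G_j$ is assumed.

The average score of the members is $A_j(w)=\sum_iw_i\mathcal Q_j(e_i)$. The **gain** from aggregation is

$$V_j(w)=A_j(w)-\mathcal Q_j(w)=\sum_iw_i\,(e_i-w)^TG_j(e_i-w)\ge0.\tag{1}$$

Given reference weights $\omega\in\Omega$, such as optimized ones, we seek $w\in\Omega$ with small support such that

$$\mathcal Q_j(w)\le \mathcal Q_j(\omega)+\eta\,V_j(\omega)\qquad\text{for all }j=1,\dots,q.\tag{2}$$

Equivalently, $w$ improves on each baseline $A_j(\omega)$ by at least a fraction $1-\eta$ of the original gain. This requirement does not change when a metric is rescaled.

## 3. Background and Related Work

### 3.1 Aggregating explanations

Rieger and Hansen (2019) and Bhatt et al. (2020) proposed combining explanations. Decker et al. (2024) optimize the combination for *generalized $L2$ metrics* $\mathbb E\|\gamma_1\phi^w-\gamma_2\|_2^2$, which include Infidelity (Yeh et al., 2019).

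These metrics fit our setup with $G=\mathbb E[\Gamma^T\Gamma]$, where $\Gamma$ has columns $\gamma_1\phi^i-\gamma_2$. Squared Average-Sensitivity fits with columns $\phi^i(x)-\phi^i(x+\varepsilon)$. Averages over groups of inputs that share the weights fit as well, so $q$ may count criteria times groups. Identity (1) is the ambiguity decomposition of Krogh and Vedelsby (1994), which underlies Theorem 4.2 of Decker et al.

### 3.2 Sparsifying convex combinations

**One metric.** Maurey's argument (Pisier, 1981) draws $a_1,\dots,a_s$ independently from $\omega$ and uses

$$\mathbb E\,\mathcal Q_j\Big(\tfrac1s\textstyle\sum_l e_{a_l}\Big)=\mathcal Q_j(\omega)+V_j(\omega)/s.\tag{3}$$

This settles $q=1$. Sharp refinements for one Euclidean norm are due to Zhang (2026) and Tinarrage (2026). Mirrokni et al. (2017) and Reis and Rothvoss (2022) treat $\ell_p$ norms.

**Several metrics.** By Carathéodory's theorem, some mixture of $q$ samples does at least as well as all $q$ expectations in (3). This gives (2) with $q\lceil1/\eta\rceil$ methods.

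More is known when the additional requirements are *linear*. Positive quadrature rules integrate finitely many functions exactly while controlling one Hilbert norm (Hayakawa et al., 2022; Neumayer et al., 2026). Bansal (2019) rounds under linear constraints that occupy a fraction $1-\delta$ of the dimensions, losing a factor $O(1/\delta)$ in concentration. Our constraints are all curved, and we allow $\delta=(n-q)/n$ to be arbitrarily small. We know of no earlier bound of the form $q+O(1/\eta)$ for this problem.

**Borrowed ideas.** Repeated halving with summable errors is standard in discrepancy theory (Lovász et al., 1986; Reis and Rothvoss, 2022). So are trace estimates on a constraint subspace and second-order analysis of a smoothed maximum (Bansal, 2019; Pesenti and Vladu, 2023). Writing a point as an average of mostly extreme summands follows the Shapley–Folkman lemma (Starr, 1969).

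## 4. Pruning Aggregated Explanations

**Worst-case loss from pruning.** We measure the cost of a budget of $n$ methods as follows.

**Definition 4.1.** The *pruning loss* $\eta(n,q)$ is the infimum of all $\eta\ge0$ with the following property. For every pool of methods, every $q$ metrics and every $\omega\in\Omega$, some $w\in\Omega$ with at most $n$ nonzero entries satisfies (2).

A finite infimum is attained, by compactness.

**One method per metric.** Our main result determines the order of the pruning loss for all parameters.

**Theorem 4.2.** *If $n<q$, then $\eta(n,q)=\infty$. If $n\ge q$, then*

$$\frac1{n-q+1}\;\le\;\eta(n,q)\;\le\;\min\Big\{1,\ \frac{189}{n-q+1}\Big\}.$$

*The lower bounds hold even for Infidelity metrics of a linear model, with $\omega$ minimizing a positive combination of these metrics.*

All proofs are in Appendix A. The theorem says that once $q-1$ methods are set aside, the remaining ones achieve the single-metric rate on all metrics together.

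For the upper bound, we split an aggregate into *two* good aggregates whose supports overlap as little as possible. Varying two aggregates would normally impose two constraints per metric, leading to $2q$ methods. We instead couple them through one smooth constraint per metric and test the Hessian on complex directions. A phase shift between the two directions makes this one constraint control both gradients, at a cost that depends only on curvature.

**Exact loss for two metrics.** The default strategy $\mathrm{AGG}_{opt}$ of Decker et al. balances faithfulness and robustness. For two metrics, the lower bound above is exact.

**Theorem 4.3.** *For every $n\ge2$, we have $\eta(n,2)=1/(n-1)$.*

The weights can be taken almost uniform. They consist of $n-1$ equal shares, each assigned to one method, except for one share that may be divided between two. The proof fixes Maurey's draws one at a time and changes the distribution of the remaining draws to keep both expectations under control. A fixed-point argument shows that such a change always exists.

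**An explicit bound for few metrics.** Unless $q$ is very close to $n$, the following estimate is stronger than Theorem 4.2.

**Theorem 4.4.** *For all $n\ge q$, we have $\eta(n,q)\le(\sqrt n-\sqrt{q-1})^{-2}$.*

In particular, $\eta(n,q)=(1+o(1))/n$ whenever $q=o(n)$.

## 5. Implications for Aggregation Strategies

Table 1 evaluates the bounds at $\eta=0.1$.

*Table 1. Number of methods for retaining 90% of the gain on every metric.*

| Metrics $q$ | Classical bound | Sufficient (ours) | Necessary in the worst case |
|---|---|---|---|
| 2 | 20 | 11 | 11 |
| 3 | 30 | 21 | 12 |
| 10 | 100 | 38 | 19 |
| 100 | 1000 | 172 | 109 |
| $10^6$ | $10^7$ | $10^6+1889$ | $10^6+9$ |

For $\mathrm{AGG}_{opt}$, some three methods always retain half of both gains, and some five retain three quarters, however large the pool is. Neither fraction can be raised in general. The proof of Theorem 4.3 finds the weights by solving at most $k(n-2)$ convex feasibility problems and one linear program.

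## 6. Discussion and Conclusion

The number of metrics and the required accuracy contribute additively to the size of an aggregate, and the number of metrics enters with coefficient one. For $q\ge3$ we have not determined the exact constant. We conjecture that $\eta(n,q)=1/(n-q+1)$ for all $n\ge q$.

Our proofs for $q\ge3$ minimize nonconvex functions, and we do not claim an efficient algorithm in that range. Also, selecting the methods requires the matrices $G_j$. Pruning therefore saves computation when the selected weights are reused, for example across a population of inputs.

## References

Bansal, N. On a generalization of iterated and randomized rounding. *STOC*, 2019.

Bhatt, U., Weller, A., and Moura, J. M. F. Evaluating and aggregating feature-based model explanations. *IJCAI*, 2020.

Decker, T., Bhattarai, A. R., Gu, J., Tresp, V., and Buettner, F. Provably better explanations with optimized aggregation of feature attributions. *ICML*, 2024.

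Hayakawa, S., Oberhauser, H., and Lyons, T. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

Krogh, A. and Vedelsby, J. Neural network ensembles, cross validation, and active learning. *NIPS*, 1994.

Lovász, L., Spencer, J., and Vesztergombi, K. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.

Mirrokni, V., Paes Leme, R., Vladu, A., and Wong, S. C. Tight bounds for approximate Carathéodory and beyond. *ICML*, 2017.

Neumayer, S., Schäfer, M., and Ullrich, T. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

Pesenti, L. and Vladu, A. Discrepancy minimization via regularization. *SODA*, 2023.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Reis, V. and Rothvoss, T. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

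Rieger, L. and Hansen, L. K. Aggregating explanation methods for stable and robust explainability. arXiv:1903.00519, 2019.

Starr, R. M. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.

Tinarrage, R. Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854, 2026.

Yeh, C.-K., Hsieh, C.-Y., Suggala, A., Inouye, D. I., and Ravikumar, P. On the (in)fidelity and sensitivity of explanations. *NeurIPS*, 2019.

Zhang, G. Exact recovery thresholds for weighted data selection in vector-valued linear regression. arXiv:2608.30254, 2026.

## Appendix A. Theoretical Proofs

Throughout, $T=\{\xi\in\mathbb R^k:\sum_i\xi_i=0\}$. All upper bounds are proved for arbitrary positive semidefinite matrices $G_j$.

### One method per metric

We need two lemmas. The first is a standard form of Carathéodory's theorem.

**Lemma A.1.** *For $\rho\in\Omega$ and linear functions $L_1,\dots,L_q$, some $\rho'\in\Omega$ with at most $q$ nonzero entries satisfies $L_j(\rho')\le L_j(\rho)$ for all $j$.*

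*Proof.* Minimize $L_q$ over $\{w\in\Omega:L_j(w)=L_j(\rho)\text{ for }j<q\}$. This polytope is defined by nonnegativity and $q$ equations, so an optimal vertex has at most $q$ nonzero entries. ∎

For $\theta>0$, write $F_j^\theta=A_j-\theta V_j$. In particular, $F_j^1=\mathcal Q_j$.

**Lemma A.2 (Splitting).** *Let $\omega\in\Omega$ and $\theta,c>0$. There are $u,v\in\Omega$, supported in $\operatorname{supp}\omega$, such that*

$$\max\{F_j^\theta(u),F_j^\theta(v)\}\le F_j^\theta(\omega)+c\,\theta\,V_j(\omega)\quad\text{for all }j,$$

$$|\operatorname{supp}u\cap\operatorname{supp}v|\le q+1+32/c.$$

*Proof.* Delete the coordinates where $\omega_i=0$. If $V_j(\omega)=0$, then $G_j(e_i-\omega)=0$ for all $i$. In that case $F_j^\theta$ is constant on $\Omega$, and we discard metric $j$. For the other metrics put

$$h_j(w)=\frac{F_j^\theta(w)-F_j^\theta(\omega)}{c\,\theta\,V_j(\omega)},\qquad |\xi|_j^2=\frac{\xi^TG_j\xi}{c\,V_j(\omega)}.$$

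Thus $h_j$ is a quadratic polynomial with quadratic part $|\cdot|_j^2$, and $h_j(\omega)=0$.

Use the inner product $\langle\xi,\xi'\rangle=\sum_i\xi_i\xi_i'/\omega_i$, with norm $\|\cdot\|$. The vectors $\sqrt{\omega_i}\,e_i$ form an orthonormal basis. Their orthogonal projections onto $T$ are $\sqrt{\omega_i}(e_i-\omega)$. By (1),

$$\text{the form }|\cdot|_j^2\text{ has trace }1/c\text{ on }T.\tag{4}$$

*Choice of the pair.* Define

$$\Lambda_j(u,v)=\mathrm e^{h_j(u)}+\mathrm e^{h_j(v)},\qquad \psi(t)=\frac{(t-2\mathrm e^{1/8})_+^3}{\mathrm e-t}\quad(t<\mathrm e).$$

The function $\psi$ is nonnegative, nondecreasing and $C^2$. It tends to infinity as $t\uparrow\mathrm e$, since $2\mathrm e^{1/8}<\mathrm e$. Let $(u,v)$ minimize

$$\Psi(u,v)=\langle u,v\rangle+\sum_j\psi(\Lambda_j(u,v))$$

over the relatively open subset of $\Omega^2$ where all $\Lambda_j<\mathrm e$. This set contains $(\omega,\omega)$, and the sublevel sets of $\Psi$ are compact, so a minimizer exists. It has $h_j(u),h_j(v)<1$, which is the first claim.

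At the minimizer, write

$$p_j=\mathrm e^{h_j(u)},\quad p_j'=\mathrm e^{h_j(v)},\quad \mu_j=\psi'(\Lambda_j)\ge0,\quad R_j=p_j|u-\omega|_j^2+p_j'|v-\omega|_j^2.$$

Let $g_j$ and $g_j'$ be the differentials of $h_j$ at $u$ and at $v$.

*First-order condition.* The derivative of $\Psi$ in the direction $(\omega-u,\omega-v)$ is nonnegative. The inner product contributes $2-2\langle u,v\rangle\le2$. Since $g_j(u-\omega)=h_j(u)+|u-\omega|_j^2$, and likewise for $v$, we obtain

$$\sum_j\mu_j\big(p_j\log p_j+p_j'\log p_j'+R_j\big)\le2.$$

Convexity gives $p_j\log p_j+p_j'\log p_j'\ge\Lambda_j\log(\Lambda_j/2)$. This is at least $\Lambda_j/8$ whenever $\mu_j>0$. Hence

$$\sum_j\mu_j(2\Lambda_j+16R_j)\le32.\tag{5}$$

*Second-order condition.* Let $O=\operatorname{supp}u\cap\operatorname{supp}v$, which we may assume is nonempty. Let $E\subset T$ consist of the vectors supported in $O$, so that $\dim E=|O|-1$. For $\xi,\xi'\in E$, we can move $(u,v)$ both ways along $(\xi,\xi')$. Therefore

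$$\begin{aligned}0\le{}&2\operatorname{Re}\langle\xi,\xi'\rangle+\sum_j\mu_j\Big[2p_j|\xi|_j^2+2p_j'|\xi'|_j^2+p_j|g_j\xi|^2+p_j'|g_j'\xi'|^2\Big]\\&+\sum_j\psi''(\Lambda_j)\,\big|p_jg_j\xi+p_j'g_j'\xi'\big|^2.\end{aligned}\tag{6}$$

Adding the inequalities for real and imaginary parts shows that (6) also holds on the complexification $E_{\mathbb C}$, with all forms extended as Hermitian forms.

Put $\kappa=(1+\sqrt{-3})/2$ and

$$Z=\{\xi\in E_{\mathbb C}:\ p_jg_j\xi=\kappa\,p_j'g_j'\xi\ \text{ for all }j\}.$$

Then $\dim_{\mathbb C}Z\ge|O|-1-q$. Take $\xi\in Z$ and $\xi'=-\kappa\xi$ in (6). The last sum vanishes, and the first term equals $-\|\xi\|^2$.

To bound the remaining gradient terms, fix $j$ and put $x=1/p_j$, $y=1/p_j'$ and $z=p_jg_j\xi$. Then $g_j\xi=xz$ and $g_j'\xi=\bar\kappa yz$, so

$$|(g_j-g_j')\xi|^2=(x^2-xy+y^2)|z|^2\ge\tfrac14(x+y)^2|z|^2.$$

The linear part of $h_j$ cancels in $g_j-g_j'$. Two applications of Cauchy–Schwarz therefore give

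$$|(g_j-g_j')\xi|^2\le4|u-v|_j^2\,|\xi|_j^2\le4(x+y)R_j|\xi|_j^2.$$

Together, these estimates show that

$$p_j|g_j\xi|^2+p_j'|g_j'\xi'|^2=(x+y)|z|^2\le16R_j|\xi|_j^2.$$

Thus (6) implies

$$\|\xi\|^2\le\sum_j\mu_j(2\Lambda_j+16R_j)\,|\xi|_j^2\qquad(\xi\in Z).$$

Summing over an orthonormal basis of $Z$ and using (4) and (5) yields $\dim_{\mathbb C}Z\le32/c$. ∎

**Proof of Theorem 4.2, upper bound.** Apply Lemma A.1 to $\omega$ and $A_1,\dots,A_q$. The resulting $w$ has at most $q$ nonzero entries and satisfies $\mathcal Q_j(w)\le A_j(w)\le A_j(\omega)$. Hence $\eta(n,q)\le1$.

It remains to treat $m=n-q+1\ge189$. Set

$$\eta=189/m,\qquad c_t=\eta(\sqrt2-1)2^{-t/2},\qquad \theta_0=1,\qquad\theta_t=(1-c_t)\theta_{t-1}.$$

Since $\sum_{t\ge1}c_t=\eta\le1$, every $\theta_t$ is positive and at least $1-\eta$.

Fix a large integer $L$ and put $w^{(L)}=\omega$. For $t=L,\dots,1$, apply Lemma A.2 to $w^{(t)}$ with parameters $\theta_{t-1}$ and $c_t$. Let $w^{(t-1)}$ be the output with the smaller support. Then

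$$F_j^{\theta_{t-1}}(w^{(t-1)})\le F_j^{\theta_{t-1}}(w^{(t)})+c_t\theta_{t-1}V_j(w^{(t)})=F_j^{\theta_t}(w^{(t)}).$$

Consequently $\mathcal Q_j(w^{(0)})\le F_j^{\theta_L}(\omega)\le\mathcal Q_j(\omega)+\eta V_j(\omega)$.

Let $D_t=|\operatorname{supp}w^{(t)}|-q-1$. The sizes of two sets sum to the size of their union plus that of their intersection, so $D_{t-1}\le(D_t+32/c_t)/2$. For large $L$, it follows that

$$D_0\le2^{-L}k+32\sum_{t\ge1}\frac{2^{-t}}{c_t}=2^{-L}k+\frac{32(\sqrt2+1)^2}{\eta}\le\frac{187}\eta\le m-2.$$

Thus $w^{(0)}$ has at most $q+m-1=n$ nonzero entries. ∎

**Proof of Theorem 4.2, lower bounds.** Let $k=d=q-1+N$ and $\phi^i=e_i$. Partition the coordinates into singletons $B_1,\dots,B_{q-1}$ and a block $B_q$ of size $N$. Take the model $f(x)=M\sum_ix_i$ with $M\ge2$. Its Infidelity under standard Gaussian perturbations of block $B_j$ is

$$\mathcal Q_j(w)=\sum_{i\in B_j}(w_i-M)^2.$$

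Let $\omega$ give a small weight $\tau>0$ to each singleton and spread the remaining weight $W_0=1-(q-1)\tau$ evenly over $B_q$. For $i\in B_j$ put $\lambda_j=1/(M-\omega_i)$. All partial derivatives of $\sum_j\lambda_j\mathcal Q_j$ agree at $\omega$, so $\omega$ minimizes this combination on $\Omega$.

We have $V_j(\omega)=\sum_{i\in B_j}\omega_i(1-\omega_i)\le\omega(B_j)$. If $w$ vanishes on $B_j$, then

$$\mathcal Q_j(w)-\mathcal Q_j(\omega)\ge(2M-1)\,\omega(B_j).$$

Hence (2) with $\eta<2M-1$ forces $w$ to use every block. For $n<q$ this is impossible, and $M$ is arbitrary, so $\eta(n,q)=\infty$.

For $n\ge q$, take $M=2$ and suppose that (2) holds with $\eta\le1$. Then $w$ has at most $m=n-q+1$ nonzero entries in $B_q$, of total weight $W\le1$. Since $V_q(\omega)\le1$,

$$\eta\ge\mathcal Q_q(w)-\mathcal Q_q(\omega)\ge\frac{W^2}m-4W-\frac{W_0^2}N+4W_0\ge\frac1m-\frac1N-4(q-1)\tau.$$

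Let $N\to\infty$ and $\tau\to0$. ∎

For $q=2$, the second metric can also be realized as an Average-Sensitivity under bounded noise, up to a positive factor. Append coordinates that the first metric does not query, and on them let $\phi^i(x+\varepsilon)=\frac12\mathbf 1+\delta\varepsilon_1G_2^{1/2}e_i$ with $\delta$ small. The lower bound therefore applies to the pair of criteria used by $\mathrm{AGG}_{opt}$.

### Exact loss for two metrics

**Lemma A.3 (Fixing one draw).** *Let $K_1,K_2$ be symmetric bilinear forms on $\mathbb R^k$ that are positive semidefinite on $T$, and let $0\le\zeta<1$. Suppose that $\omega\in\Omega$ satisfies $K_j(\omega,\omega)\le0$ for $j=1,2$. Then there are an index $a$ and $\rho\in\Omega$ with*

$$K_j\big((1-\zeta)e_a+\zeta\rho,\ \rho\big)\le0\qquad(j=1,2).$$

*Proof.* Restrict to the support of $\omega$ and suppose that the conclusion fails. For $\lambda\in[0,1]$, write $K^\lambda=(1-\lambda)K_1+\lambda K_2$. The expression $K^\lambda((1-\zeta)e_a+\zeta\rho,\rho)$ is convex in $\rho\in\Omega$ and affine in $\lambda$. By compactness and the minimax theorem, there are $\sigma>0$ and $\lambda_a\in[0,1]$ such that

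$$K^{\lambda_a}\big((1-\zeta)e_a+\zeta\rho,\ \rho\big)\ge\sigma\qquad\text{for all }a\text{ and all }\rho\in\Omega.\tag{7}$$

Relabel so that $\lambda_1\le\dots\le\lambda_k$. Let $L=\max_{a,b}|(K_1-K_2)(e_a,e_b)|$, and choose $\delta\in(0,1/2)$ with $\delta L<\sigma$. We will average instances of (7) to reach a contradiction.

*Splitting at a median.* For $\nu\in\Omega$, define

$$\nu_a^-=\min\Big\{1,2\sum_{b\le a}\nu_b\Big\}-\min\Big\{1,2\sum_{b<a}\nu_b\Big\},\qquad\nu^+=2\nu-\nu^-.$$

These are the normalized lower and upper halves of $\nu$. They lie in $\Omega$ and depend continuously on $\nu$. Moreover, $\nu_a^-\nu_b^+>0$ implies $a\le b$. Hence

$$J(\nu)=\{t\in[0,1]:\lambda_a\le t\le\lambda_b\text{ whenever }\nu_a^-\nu_b^+>0\}$$

is a nonempty interval, and $J$ has a closed graph.

For $t\in[0,1]$, let $\theta_{ab}$ be $(\lambda_b-t)/(\lambda_b-\lambda_a)$ clipped to $[\delta,1-\delta]$. If $\lambda_a=\lambda_b$, let $\theta_{ab}=1/2$. Then $\theta_{ab}+\theta_{ba}=1$, and

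$$|\theta_{ab}\lambda_a+\theta_{ba}\lambda_b-t|\le\delta\qquad\text{if }\lambda_a\le t\le\lambda_b.\tag{8}$$

For $\nu$ with positive entries, put

$$W_{ab}=(\nu_a^-\nu_b^++\nu_a^+\nu_b^-)\,\theta_{ab},\qquad\pi_a=\sum_bW_{ab},\qquad P_{ab}=W_{ab}/\pi_a.$$

We have $\sum_a\pi_a=1$, $\pi_a\ge2\delta\nu_a$ and $W_{ab}\le4\nu_a\nu_b$. Thus $P$ is a stochastic matrix, continuous in $(\nu,t)$, with $P_{ab}\le2\nu_b/\delta$.

*A fixed point.* View probability vectors as rows and set $z=(1-\zeta)\nu+\zeta\,\omega P\in\Omega$. Then $1-\zeta\le z_b/\nu_b\le2/\delta$. Let $N(\nu,t)$ be the probability vector proportional to $(\omega_b\nu_b/z_b)_b$. These bounds place it in the compact convex set

$$C=\{\nu\in\Omega:\nu_b\ge\tfrac12\delta(1-\zeta)\,\omega_b\text{ for all }b\}.$$

The map $(\nu,t)\mapsto\{N(\nu,t)\}\times J(\nu)$ on $C\times[0,1]$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. There $t\in J(\nu)$, and $z$ is proportional to $\omega$, hence equal to it:

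$$\omega=(1-\zeta)\nu+\zeta\,\omega P.\tag{9}$$

*The contradiction.* Let $x_a\in\Omega$ be the rows of the stochastic matrix

$$X=(1-\zeta)(I-\zeta P)^{-1}=(1-\zeta)\sum_{l\ge0}\zeta^lP^l.$$

Since $X=(1-\zeta)I+\zeta PX$, we have $x_a=(1-\zeta)e_a+\zeta\rho_a$, where $\rho_a=\sum_bP_{ab}x_b$. By (9), $\nu X=\omega$. So the vectors $y^\pm=\nu^\pm X$ lie in $\Omega$ and have midpoint $\omega$.

Using (7), the symmetry of the forms, and then (8), we get

$$\begin{aligned}\sigma&\le\sum_a\pi_aK^{\lambda_a}(x_a,\rho_a)=\sum_{a,b}W_{ab}K^{\lambda_a}(x_a,x_b)\\&=\sum_{a,b}\nu_a^-\nu_b^+\,K^{\theta_{ab}\lambda_a+\theta_{ba}\lambda_b}(x_a,x_b)\le K^t(y^-,y^+)+\delta L.\end{aligned}$$

But $y^+-y^-\in T$, so

$$K^t(y^-,y^+)=K^t(\omega,\omega)-\tfrac14K^t(y^+-y^-,\,y^+-y^-)\le0.$$

This contradicts $\delta L<\sigma$. ∎

**Proof of Theorem 4.3.** The lower bound is part of Theorem 4.2. For the upper bound, put $s=n-1$ and $H_j(w)=\mathcal Q_j(w)-\mathcal Q_j(\omega)-V_j(\omega)/s$.

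We claim that for each $m=s,\dots,1$ there are a sum $z$ of $s-m$ vertices of $\Omega$ and a distribution $\rho\in\Omega$ such that

$$\mathbb E\,H_j\big((z+e_{a_1}+\dots+e_{a_m})/s\big)\le0\qquad(j=1,2),\tag{10}$$

where $a_1,\dots,a_m$ are independent with law $\rho$. For $m=s$, this is (3) with $z=0$ and $\rho=\omega$.

Suppose that (10) holds for some $m\ge2$. Expanding the quadratic gives

$$H_j\big((z+e_{a_1}+\dots+e_{a_m})/s\big)=\binom m2^{-1}\sum_{l<l'}K_j(e_{a_l},e_{a_{l'}}),$$

where $K_j(e_a,e_b)=d_{j,a}+d_{j,b}+m(m-1)s^{-2}(G_j)_{ab}$ for suitable numbers $d_{j,a}$. These forms are positive semidefinite on $T$, and (10) says that $K_j(\rho,\rho)\le0$.

If we fix $a_1=a$ and draw the other indices independently from $\rho'$, the expectation becomes

$$\tfrac2m\,K_j(e_a,\rho')+\big(1-\tfrac2m\big)K_j(\rho',\rho').$$

Lemma A.3 with $\zeta=1-2/m$ supplies $a$ and $\rho'$ that make this nonpositive for both $j$. This proves (10) for $m-1$, with $z+e_a$ in place of $z$.

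At $m=1$, the conditions (10) are linear in $\rho$. By Lemma A.1, we may assume that $\rho$ has at most two nonzero entries. By Jensen's inequality, $w=(z+\rho)/s$ satisfies $H_j(w)\le0$ for both $j$. It has at most $(s-1)+2=n$ nonzero entries. ∎

### An explicit bound for few metrics

**Proof of Theorem 4.4.** The points of $\Omega$ with at most $n$ nonzero entries form a compact set. By adding $\delta I$ to each $G_j$ and letting $\delta\to0$, we may therefore assume that the $G_j$ are positive definite.

Put $r=q-1$, $t=\lfloor\sqrt{nr}\rfloor+1$ and $s=n+1-t$. Then $r<t\le n$ and $s\ge1$. Fix $\alpha>t/(t-r)$ and $\beta>0$. For $(\nu_1,\dots,\nu_s)\in\Omega^s$ with average $\bar\nu$, define

$$U_j=\mathcal Q_j(\bar\nu)+\frac\alpha{s^2}\sum_{l=1}^sV_j(\nu_l)-\mathcal Q_j(\omega)-\frac\alpha sV_j(\omega).$$

Minimize $\sum_j\mathrm e^{\beta U_j}$ over $\Omega^s$. All $U_j$ vanish at $(\omega,\dots,\omega)$, so the minimizer has $U_j\le(\log q)/\beta$. Since gains are nonnegative,

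$$\mathcal Q_j(\bar\nu)\le\mathcal Q_j(\omega)+\frac\alpha sV_j(\omega)+\frac{\log q}\beta.\tag{11}$$

We next bound the support of $\bar\nu$. Let $E_l\subset T$ consist of the vectors supported in $\operatorname{supp}\nu_l$. Put $E=E_1\times\dots\times E_s$ and $D=\dim E$, so that $|\operatorname{supp}\bar\nu|\le s+D$. Let $\lambda_j=\mathrm e^{\beta U_j}$ and $G=\sum_j\lambda_jG_j$.

First-order optimality gives $\sum_j\lambda_j\,dU_j=0$ on $E$. The common kernel $Z\subset E$ of these $q$ differentials thus has dimension at least $D-r$. On $Z$, second-order optimality reads

$$\Big(\sum_l\xi_l\Big)^TG\Big(\sum_l\xi_l\Big)\ge\alpha\sum_l\xi_l^TG\xi_l.$$

Give $E$ the squared norm $\sum_l\xi_l^TG\xi_l$. The form on the left is positive semidefinite and agrees with this squared norm on each factor $E_l$, so its trace is $D$. Hence $\alpha(D-r)\le D$.

If $D\ge t$, this would give $\alpha\le D/(D-r)\le t/(t-r)$, contrary to the choice of $\alpha$. So $D\le t-1$ and $|\operatorname{supp}\bar\nu|\le n$.

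Finally, let $\beta\to\infty$ and $\alpha\downarrow t/(t-r)$ in (11), passing to a convergent subsequence. Since $s\ge n-\sqrt{nr}$ and $r/t\le\sqrt{r/n}$,

$$\eta(n,q)\le\frac1{s(1-r/t)}\le\frac1{(\sqrt n-\sqrt r)^2}.\qquad∎$$
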